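\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Asymptotic Normality for the\\ De-sparsified Dantzig Selector with Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{huey} says that a de-sparsified Dantzig selector for the clustered linear model is asymptotically normal after studentization. We give a short proof whose only probabilistic tools are the inequalities of Bernstein and Chebyshev and Lyapunov's central limit theorem. We study the weights that the estimating equation places on the errors, and we control them by one deterministic comparison with a Lasso. The proof needs no sparsity of the projection vector and no rate of convergence for the working covariance. It also yields the influence function, from which the accompanying efficiency theorem follows by Cauchy--Schwarz.
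\end{abstract}

\section{Introduction}

Longitudinal studies often record many more covariates than subjects. A confidence interval for one regression coefficient must then account both for regularization bias and for correlation within subjects. \citet{huey} handles the two together. A Dantzig selector \citep{ct} gives an initial fit. A second linear program, of the type used by \citet{clime}, gives a direction onto which the generalized estimating equations are projected. The root of the projected equation estimates the coefficient, and Theorem 2.1 of that paper asserts its asymptotic normality. Our purpose is to prove that theorem simply, for the same estimator and the same variance estimate. We begin with the existing arguments and the ideas we borrow.

\subsection{Related Work}

Huey first treats an auxiliary estimator built from the limiting working covariance, by checking six conditions from the Z-estimation theory of \citet{neykov}. This uses a restricted eigenvalue theorem for random designs and $\ell_1$ rates for both linear programs. The result is then transferred to the actual estimator through a rate for the working covariance, the Hanson--Wright inequality and a comparison of two estimated projection vectors. A five-term decomposition handles the variance estimate. We use none of these steps. The transfer also needs repair: for clusters of size one, Lemma B.2 there would give an estimated variance an error of $o_p(n^{-1/2})$, which a sample variance does not in general achieve.

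\citet{xia} analyze a closely related estimator for generalized linear models. They assume a sparse projection vector and a rate for the working correlation, and that rate enters their tuning parameter.

For independent observations there is a more direct route. The exact decomposition into noise and bias comes from \citet{zz} and \citet{vdg}. \citet{jm} observed that, conditionally on the design, the projection vector need not estimate anything well. \citet{vo} extend that method to heavier tails under an $\ell_1$ bound on the population direction. \citet{cns} obtain slow mean-square rates for Dantzig-type estimates of dense directions, and \citet{hw} derive efficiency from mean-square convergence of weights that do not depend on the outcomes. Our proof takes its outline from these papers.

The remaining obstacle is the estimated working covariance. The usual argument starts by showing that the population direction is feasible for the second program. Here that would require a separate rate analysis of the covariance estimator, and under consistency alone it can be false (Remark \ref{rem:rate}). We instead produce a feasible point by fitting a Lasso to an artificial response. That a Lasso solution satisfies the Dantzig constraint is the starting point of \citet{brt}, and Lemma \ref{lem:lasso} is an elementary relative of their comparisons. We have not seen it used to absorb the error in a working covariance. Finally, Lemma \ref{lem:initial} is the standard cone argument of \citet{ct} and \citet{brt}, with the entrywise passage from population to sample Gram matrix found in \citet{vdgb}.

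\subsection{Notation}

For a matrix, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_{\max}$ is the largest absolute entry. The vector $x_S$ agrees with $x$ on the index set $S$ and vanishes elsewhere, and $x_{-S}=x-x_S$. We use the norms $\norm{W}_{\psi_\alpha}=\sup_{m\ge1}m^{-1/\alpha}(\E|W|^m)^{1/m}$ for $\alpha=1,2$. The following symbols recur.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $K$, $p$ & numbers of clusters, observations per cluster and covariates\\
$r$ & $\sqrt{(\log p)/n}$\\
$e_j$ & $j$th coordinate vector of $\R^p$\\
$\norm{b}_n^2$ & $n^{-1}\sum_{i=1}^n\norm{b_i}_2^2$, for $b_1,\dots,b_n\in\R^K$\\
$V$, $\hat V_n$, $\tilde V$ & true, working and limiting working covariance\\
$\hat a_i$, $a_i$ & estimated and population weights, defined in \eqref{eq:weights}\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Contribution}

\begin{enumerate}
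\item We prove Theorem 2.1 of \citet{huey} from an exact identity and four short lemmas. One bound, Lemma \ref{lem:weights}, accounts for both the estimated projection vector and the estimated covariance. It serves for the numerator and the denominator of the studentized statistic.
\item We remove the assumption that the projection vector is sparse. We allow any independent working covariance estimate that converges, however slowly.
\item We obtain the influence function along the way and deduce Huey's efficiency theorem in a few lines.
\end{enumerate}

\section{Set-Up}

\subsection{Data and Model}

The data are independent, identically distributed clusters
\[
Y_i=X_i\beta+\eps_i\in\R^K,\qquad X_i\in\R^{K\times p},\qquad i=1,\dots,n.
\]
The error $\eps_i$ is independent of $X_i$ and has mean zero and covariance $V$. The vector $\beta$ has $s$ nonzero entries, and the target is $\beta_j$. The cluster size $K$ is fixed. The dimension $p\ge2$, the index $j$ and the law of a cluster may change with $n$.

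The working covariance $\hat V_n$ is a symmetric $K\times K$ matrix computed from an independent sample. It has a nonrandom probability limit $\tilde V$, that is, $\norm{\hat V_n-\tilde V}_2=o_p(1)$. We do not require $\tilde V=V$.

\subsection{Method of Inference}

Put
\[
\hat H=\frac1{nK}\sum_{i=1}^nX_i^T\hat V_n^{-1}X_i,\qquad
H=\frac1K\,\E[X_1^T\tilde V^{-1}X_1],\qquad v=H^{-1}e_j .
\]
The two linear programs are
\begin{align}
\hat\beta&\in\argmin\Big\{\norm{b}_1:\ \Big\lVert\frac1{nK}\sum_{i=1}^nX_i^T(Y_i-X_ib)\Big\rVert_\infty\le\lambda\Big\},\label{eq:dantzig}\\
\hat v&\in\argmin\big\{\norm{u}_1:\ \norm{\hat Hu-e_j}_\infty\le\lambda'\big\}.\label{eq:clime}
\end{align}
The de-sparsified estimator $\hat T_n$ is the solution $T$ of
\begin{equation}\label{eq:root}
\frac1{nK}\sum_{i=1}^n\hat v^TX_i^T\hat V_n^{-1}\big(Y_i-X_i(\hat\beta_{-j}+Te_j)\big)=0 .
\end{equation}
With residuals $\hat\eps_i=Y_i-X_i\hat\beta$, the variance estimate is
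\begin{equation}\label{eq:var}
\hat\Delta=\frac1{nK^2}\sum_{i=1}^n\hat v^TX_i^T\hat V_n^{-1}
\Big(\frac1n\sum_{m=1}^n\hat\eps_m\hat\eps_m^T\Big)\hat V_n^{-1}X_i\hat v .
\end{equation}
Both \eqref{eq:root} and \eqref{eq:var} involve $\hat v$ and $\hat V_n$ only through the weights $\hat a_i\in\R^K$, which we define together with their population versions:
\begin{equation}\label{eq:weights}
\hat a_i=K^{-1}\hat V_n^{-1}X_i\hat v,\qquad a_i=K^{-1}\tilde V^{-1}X_iv .
\end{equation}

\begin{remark}[\textbf{Conventions}]
In \eqref{eq:clime} the factor $1/(nK)$ multiplies the sum and not $e_j$, as in Huey's proofs. Ties in each program are broken by a measurable function of its inputs. If $\hat V_n$ is not positive definite or \eqref{eq:clime} is infeasible, we set $\hat a_i=0$. Statistics that are undefined may be given any value, since the proof shows that this occurs with probability tending to zero.
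\end{remark}

\subsection{Main Theoretical Results}

In the following assumptions $M\ge1$ is a constant.

\begin{assumption}[A1]
$\max\{s,1\}\log p/\sqrt n\to0$.
\end{assumption}
\begin{assumption}[A2]
Every entry of $X_1$ and of $\eps_1$ has $\psi_2$ norm at most $M$.
\end{assumption}
\begin{assumption}[A3]
The eigenvalues of $\Sigma_X=\E[X_1^TX_1]$, $V$ and $\tilde V$ lie in $[M^{-1},M]$.
\end{assumption}
\begin{assumption}[A4]
$\norm{v}_1=O(1)$.
\end{assumption}

\begin{remark}[\textbf{Discussion of Assumptions}]
Each assumption is implied by Huey's assumption of the same name. Huey's A1 has $\max\{s,s_v\}$ in place of $\max\{s,1\}$, where $s_v\ge1$ counts the nonzero entries of $v$. Our A2 holds whether Huey's subgaussian rows are understood entrywise or as random vectors.
\end{remark}

\begin{theorem}\label{thm:main}
Assume A1--A4. There is a constant $C_0$, depending only on $K$ and $M$, such that if
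\begin{equation}\label{eq:tuning}
C_0r\le\lambda=O(r)\qquad\text{and}\qquad 2C_0\norm{v}_1r\le\lambda'=O(r),
\end{equation}
then $\hat U_n=n^{1/2}\hat\Delta^{-1/2}(\hat T_n-\beta_j)$ satisfies
\[
\PP(\hat U_n\le t)\to\Phi(t)\qquad\text{for every }t\in\R .
\]
Moreover, with $\Delta=\E[a_1^TVa_1]$,
\begin{equation}\label{eq:linear}
\sqrt n(\hat T_n-\beta_j)=\frac1{\sqrt n}\sum_{i=1}^na_i^T\eps_i+o_p(1),
\qquad \hat\Delta=\Delta+o_p(1).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. Condition \eqref{eq:tuning} covers Huey's choice $\lambda\propto r$, $\lambda'\propto\norm{v}_1r$; the constants of proportionality are discussed in Section \ref{sec:tuning}.

\begin{remark}[\textbf{Slowly Converging Working Covariances}]\label{rem:rate}
Let $\hat V_n=(1+\eta_n)\tilde V$, where $\eta_n\to0$ and $\eta_n/r\to\infty$. Then $(\hat Hv)_j=(1+O_p(r))/(1+\eta_n)$, so $v$ violates the constraint in \eqref{eq:clime} with probability tending to one. Theorem \ref{thm:main} applies all the same.
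\end{remark}

\section{Efficiency in High-Dimensional Models}

Suppose that $\eps_1\sim N(0,V)$. The score for $\beta$ is then $\dot\ell=X_1^TV^{-1}\eps_1$, and the information is $\mathcal I=\E[\dot\ell\dot\ell^T]$. Following \citet{jvdg} and \citet{huey}, we compare estimators $B_n$ of $\beta_j$ that meet two conditions.

\begin{condition}\label{c:lin}
$B_n-\beta_j=n^{-1}\sum_i\phi(X_i,Y_i)+o_p(n^{-1/2})$, where $\phi=\phi_n$ has mean zero and finite variance.
\end{condition}
\begin{condition}\label{c:unb}
$\E[\phi\,h^T\dot\ell]=h_j+o(1)$ for every sequence $h\in\R^p$ with $\norm{h}_1=O(1)$.
\end{condition}

\begin{theorem}\label{thm:eff}
In the setting of Theorem \ref{thm:main}, let the errors be Gaussian and let $\tilde V=V$. Then $\hat T_n$ meets Conditions \ref{c:lin} and \ref{c:unb} with $\E\phi^2=\Delta=(\mathcal I^{-1})_{jj}$. Every estimator meeting them has $\E\phi^2\ge\Delta+o(1)$.
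\end{theorem}

The proof is in Appendix \ref{app:eff}. Our two conditions correspond to Huey's Conditions 1 and 5. Theorem 3.2 of that paper also imposes a Lindeberg condition, which the variance bound does not need.

\section{Tuning Parameter Selection}\label{sec:tuning}

Huey's statement leaves the constants in $\lambda$ and $\lambda'$ unspecified, and the proofs there need them to be large, as in \eqref{eq:tuning}. Some lower bound is unavoidable. The following example, a net argument of the kind familiar from \citet{gluskin}, shows this and is not used elsewhere.

Take $K=1$, $\hat V_n=V=1$, $p=n^3$ and $\lambda'=C'r$. Let the $n\times p$ design $\mathbb X$ have independent $N(0,1)$ entries, so that $v=e_j$. With probability tending to one, every column $x_l$ has $\norm{x_l}_2\le2\sqrt n$. For a fixed unit vector $z$, independence and the Gaussian tail bound give
\[
\PP\Big(\max_{l\ne j}|x_l^Tz|\le\sqrt{\log p}\Big)\le\exp\big(-c\sqrt{p/\log p}\big)
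\]
with $c>0$ absolute. The unit sphere has a $1/n$-net of at most $(3n)^n$ points. By a union bound, with probability tending to one, $\max_{l\ne j}|x_l^Tz|\ge\frac12\sqrt{\log p}\,\norm{z}_2$ for all $z\in\R^n$.

If $u$ were feasible for \eqref{eq:clime}, then $z=\mathbb Xu/n$ would satisfy $\norm{z}_2\le2C'/\sqrt n$, and hence $1-\lambda'\le x_j^Tz\le4C'$. For $C'<1/4$ the estimator therefore fails to exist with probability tending to one.

\section{Discussion}

The proof is short because it asks little of the weights. They are independent of the errors, so mean-square convergence at any speed suffices for the noise term. The bias term is controlled by the constraint in \eqref{eq:clime} itself. Only $\hat\beta$ needs a rate.

The argument relies on the linear mean and on the independence of $\hat V_n$ from the sample, both of which are hypotheses of Huey's Theorem 2.1. We do not treat the extension to generalized linear models outlined in Section 4 of that paper, where the weights depend on the initial fit.

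\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\delta=\hat\beta-\beta$. Appendix \ref{app:lemmas} shows that, with probability tending to one, $\hat V_n$ is positive definite and both programs are feasible, and that
\begin{equation}\label{eq:three}
\sqrt n\,\lambda'\norm{\delta}_1=o_p(1),\qquad
\norm{\hat\eps-\eps}_n=o_p(1),\qquad
\norm{\hat a-a}_n=o_p(1).
\end{equation}

\paragraph{The leading term.}
By Minkowski's inequality and A2, each entry of $X_1v$ has $L^4$ norm at most $2M\norm{v}_1$. Hence A2--A4 bound $\E\norm{a_1}_2^4$ and $\E\norm{\eps_1}_2^4$, and by independence $\E(a_1^T\eps_1)^4=O(1)$. By A3, $\norm{H}_2\le M^2/K$, so $\norm{v}_2\ge K/M^2$ and
\[
\Delta\ge K^{-2}M^{-3}\,v^T\Sigma_Xv\ge M^{-8}.
\]
The variables $a_i^T\eps_i$ are i.i.d.\ with mean zero and variance $\Delta$, and $\E(a_1^T\eps_1)^4/(n\Delta^2)\to0$. This is Lyapunov's condition for a triangular array, so
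\begin{equation}\label{eq:clt}
(n\Delta)^{-1/2}\sum_{i=1}^na_i^T\eps_i\overset{d}{\to}N(0,1).
\end{equation}

\paragraph{The expansion.}
Let $q=\hat H\hat v=n^{-1}\sum_iX_i^T\hat a_i$. Substituting $Y_i=X_i\beta+\eps_i$ turns \eqref{eq:root} into
\[
q_j\sqrt n(\hat T_n-\beta_j)
=\frac1{\sqrt n}\sum_{i=1}^na_i^T\eps_i+R-\sqrt n\,q^T\delta_{-j},
\qquad R=\frac1{\sqrt n}\sum_{i=1}^n(\hat a_i-a_i)^T\eps_i .
\]
The constraint in \eqref{eq:clime} says that $\norm{q-e_j}_\infty\le\lambda'$. Thus $|q_j-1|\le\lambda'\to0$, so the root exists and is unique. The constraint also gives $\sqrt n\,|q^T\delta_{-j}|\le\sqrt n\,\lambda'\norm{\delta}_1=o_p(1)$.

All the weights are measurable with respect to $\mathcal F=\sigma(X_1,\dots,X_n,\hat V_n)$, and the errors are independent of $\mathcal F$. Therefore $\E[R^2\mid\mathcal F]\le M\norm{\hat a-a}_n^2$. For $t>0$, the conditional Chebyshev inequality and \eqref{eq:three} give
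\[
\PP(|R|>t)\le\E\min\big\{1,\;Mt^{-2}\norm{\hat a-a}_n^2\big\}\to0 .
\]
The leading sum is $O_p(1)$, so division by $q_j$ proves the first half of \eqref{eq:linear}.

\paragraph{The variance.}
Let $b$ stand for either $a$ or $\eps$. The $b_i$ are i.i.d.\ with bounded fourth moments, so $n^{-1}\sum_ib_ib_i^T=\E[b_1b_1^T]+o_p(1)$ by Chebyshev's inequality. By Cauchy--Schwarz and \eqref{eq:three},
\[
\Big\lVert\frac1n\sum_{i=1}^n(\hat b_i\hat b_i^T-b_ib_i^T)\Big\rVert_2
\le\norm{\hat b-b}_n\big(\norm{\hat b-b}_n+2\norm{b}_n\big)=o_p(1).
\]
These matrices have the fixed size $K\times K$, and so
\[
\hat\Delta=\tr\Big[\Big(\frac1n\sum_{i=1}^n\hat\eps_i\hat\eps_i^T\Big)\Big(\frac1n\sum_{i=1}^n\hat a_i\hat a_i^T\Big)\Big]
=\tr\big(V\,\E[a_1a_1^T]\big)+o_p(1)=\Delta+o_p(1).
\]
Since $\Delta\ge M^{-8}$, Slutsky's theorem with \eqref{eq:linear} and \eqref{eq:clt} gives $\hat U_n\overset{d}{\to}N(0,1)$. \qed

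\subsection{Proof of Theorem \ref{thm:eff}}\label{app:eff}

Here $\mathcal I=KH$. Put $g=\mathcal I^{-1}e_j=v/K$. Then $a_1^T\eps_1=g^T\dot\ell$ and $\Delta=g^T\mathcal Ig=g_j$. By \eqref{eq:linear}, $\hat T_n$ meets Condition \ref{c:lin} with $\phi=g^T\dot\ell$. It meets Condition \ref{c:unb} because $g^T\mathcal Ih=h_j$ for every $h$. For any competing $\phi$, Cauchy--Schwarz and Condition \ref{c:unb} in the single direction $h=g$ give
\[
\E\phi^2\ge\frac{(\E[\phi\,g^T\dot\ell])^2}{\Delta}=\frac{(\Delta+o(1))^2}{\Delta}=\Delta+o(1).
\]
This is the required bound. \qed

\section{Proofs of Important Lemmas}\label{app:lemmas}

This appendix proves \eqref{eq:three} under the hypotheses of Theorem \ref{thm:main}. We take $p\to\infty$, which is the case of interest; Remark \ref{rem:bounded} covers the rest. Put
\[
\xi=\frac1{nK}\sum_{i=1}^nX_i^T\eps_i,\qquad
\hat G=\frac1{nK}\sum_{i=1}^nX_i^TX_i,\qquad G=\frac{\Sigma_X}{K},\qquad
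\tilde H=\frac1{nK}\sum_{i=1}^nX_i^T\tilde V^{-1}X_i .
\]

\begin{lemma}[Concentration]\label{lem:conc}
For some $C_0=C_0(K,M)$, the event
\[
\mathcal E=\big\{\max\big(\norm{\xi}_\infty,\ \norm{\hat G-G}_{\max},\ \norm{\tilde H-H}_{\max}\big)\le C_0r\big\}
\]
has probability tending to one.
\end{lemma}

\begin{proof}
At most $3p^2$ entries are involved. Each is an average $\bar W$ of $n$ i.i.d.\ centered variables. Each such variable is a linear combination, with coefficients bounded by $M$, of at most $K^2$ centered products of two entries of $(X_i,\eps_i)$. Cauchy--Schwarz gives $\norm{AB}_{\psi_1}\le2\norm{A}_{\psi_2}\norm{B}_{\psi_2}$, so these variables have $\psi_1$ norm at most some $L=L(K,M)$. For such averages, Bernstein's inequality \citep[Proposition 5.16]{versh} states that
\[
\PP(|\bar W|>t)\le2\exp(-cnt^2/L^2),\qquad 0\le t\le L,
\]
with $c>0$ absolute. Take $C_0=L\sqrt{3/c}$ and $t=C_0r$, which tends to zero by A1. A union bound gives $\PP(\mathcal E^c)\le6/p$ for large $n$.
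\end{proof}

\begin{lemma}[Initial Estimator]\label{lem:initial}
On $\mathcal E$, for large $n$, $\norm{\delta}_1\le16KMs\lambda$. Moreover, the first two statements of \eqref{eq:three} hold.
\end{lemma}

\begin{proof}
The constraint in \eqref{eq:dantzig} reads $\norm{\xi-\hat G(b-\beta)}_\infty\le\lambda$. On $\mathcal E$ it holds at $b=\beta$, so $\norm{\hat G\delta}_\infty\le2\lambda$ and, with $S$ the support of $\beta$,
\[
\norm{\beta}_1\ge\norm{\hat\beta}_1\ge\norm{\beta}_1-\norm{\delta_S}_1+\norm{\delta_{-S}}_1 .
\]
Hence $\norm{\delta}_1\le2\norm{\delta_S}_1\le2\sqrt s\,\norm{\delta}_2$. Using A3 and writing $G=\hat G+(G-\hat G)$, we get
\[
\norm{\delta}_1^2\le4KMs\,\delta^TG\delta\le4KMs\big(2\lambda\norm{\delta}_1+C_0r\norm{\delta}_1^2\big).
\]
By A1, $4KMC_0sr\le1/2$ for large $n$, and the bound on $\norm{\delta}_1$ follows. On $\mathcal E$, both $\lambda'\norm{\delta}_1$ and $\norm{\hat\eps-\eps}_n^2=K\delta^T\hat G\delta\le2K\lambda\norm{\delta}_1$ are therefore $O(sr^2)$, which is $o(n^{-1/2})$ by A1.
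\end{proof}

The next lemma is deterministic and holds for an arbitrary matrix $Z$ with $p$ columns.

\begin{lemma}[Comparison with a Lasso]\label{lem:lasso}
Suppose that $\lambda'>0$ and $\norm{Z^Ty-e_j}_\infty\le\lambda'/2$. Then the set $\{u:\norm{Z^TZu-e_j}_\infty\le\lambda'\}$ is nonempty, and each element $\hat u$ of least $\ell_1$ norm satisfies
\[
\norm{Z\hat u-y}_2^2\le6\min_{u\in\R^p}\big\{\norm{Zu-y}_2^2+\lambda'\norm{u}_1\big\}.
\]
\end{lemma}

\begin{proof}
Let $w$ attain the minimum on the right. Its optimality condition gives $\norm{Z^T(Zw-y)}_\infty\le\lambda'/2$. So $w$ lies in the set, and $\norm{\hat u}_1\le\norm{w}_1$. Also $\norm{Z^T(Z\hat u-y)}_\infty\le3\lambda'/2$. By convexity of the squared norm,
\[
\norm{Z\hat u-y}_2^2\le\norm{Zw-y}_2^2+2(\hat u-w)^TZ^T(Z\hat u-y)
\le\norm{Zw-y}_2^2+6\lambda'\norm{w}_1.\qedhere
\]
\end{proof}

\begin{lemma}[Convergence of the Weights]\label{lem:weights}
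With probability tending to one, $\hat V_n$ is positive definite and \eqref{eq:clime} is feasible. Moreover, $\norm{\hat a-a}_n=o_p(1)$.
\end{lemma}

\begin{proof}
With probability tending to one, $\mathcal E$ holds and the eigenvalues of $\hat V_n$ lie in $[(2M)^{-1},2M]$. On this event, form $Z\in\R^{nK\times p}$ and $y\in\R^{nK}$ by stacking the blocks
\[
Z_i=(nK)^{-1/2}\,\hat V_n^{-1/2}X_i,\qquad y_i=(K/n)^{1/2}\,\hat V_n^{1/2}a_i .
\]
Then $Z^TZ=\hat H$, while $\hat V_n$ cancels from $Z^Ty=\tilde Hv$. Consequently
\[
\norm{Z^Ty-e_j}_\infty=\norm{(\tilde H-H)v}_\infty\le C_0r\norm{v}_1\le\lambda'/2,
\]
and Lemma \ref{lem:lasso} shows that \eqref{eq:clime} is feasible. For every $u$,
\[
Z_iu-y_i=(K/n)^{1/2}\,\hat V_n^{1/2}\big(K^{-1}\hat V_n^{-1}X_iu-a_i\big).
\]
The last factor equals $\hat a_i-a_i$ at $u=\hat v$, and equals $\hat V_n^{-1}(\tilde V-\hat V_n)a_i$ at $u=v$. Apply Lemma \ref{lem:lasso} with $\hat u=\hat v$ and bound the minimum by its value at $v$:
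\[
\frac K{2M}\norm{\hat a-a}_n^2\le12KM\norm{\hat V_n-\tilde V}_2^2\,\norm{a}_n^2+6\lambda'\norm{v}_1 .
\]
By A3 and A4, $\E\norm{a}_n^2\le K^{-2}M^3\norm{v}_2^2=O(1)$ and $\lambda'\norm{v}_1=O(r)$. The right side is therefore $o_p(1)$.
\end{proof}

\begin{remark}[\textbf{Bounded Dimension}]\label{rem:bounded}
If $p$ stays bounded, Chebyshev's inequality and the convergence of $\hat V_n$ give $\xi=O_p(n^{-1/2})$, $\hat G=G+o_p(1)$ and $\hat H=H+o_p(1)$. With probability tending to one, $\hat G$ and $\hat H$ then have bounded inverses, and both programs are feasible. Their constraints alone force $\delta=O_p(n^{-1/2})$ and $\hat v=v+o_p(1)$, which imply \eqref{eq:three}. For a general sequence $p$, every subsequence has a further subsequence along which $p$ is bounded or tends to infinity. Thus feasibility and \eqref{eq:three} hold in all cases.
\end{remark}

\end{document}
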